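# Beyond One Update: Sharp Bounds on Attention-to-MLP Interaction in Deep Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

In a depth-$L$ Transformer with residual multiplier $a\le L^{-1/2}$, the attention output enters the MLP of the same block with a coefficient $c$. During training, the accumulated effect of this pathway has been bounded only from above, after one gradient step, at infinite width and without normalization. We determine its worst-case size at finite width. Consider causal multi-head pre-norm Transformers with smooth activations and width $n\ge\log L$. With high probability, the largest accumulated interaction over all weights within operator-norm distance $r=O(1)$ of initialization is $\Theta\big(|c|\,a(\sqrt L+Lr)\big)$. The upper bound holds for all such weights at once. It therefore extends the one-step rates to any fixed number of SGD steps, proves the rates conjectured for Adam, and covers $O(\sqrt L)$ AdamW steps under Depth-μP. Under Depth-μP we also prove a lower bound for every network at the standard training radius whose first input token is nondegenerate. The maximum of the accumulated interaction over depth is $\Theta(L^{-1/2})$ for tied blocks and $\Theta(1)$ for an order-one coefficient.

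## 1 Introduction

Deep residual networks are kept stable by shrinking their branches with depth. Depth-μP uses the multiplier $L^{-1/2}$ (Yang et al., 2024), and CompleteP uses $L^{-1}$ (Dey et al., 2025). In a standard Transformer, the same multiplier also determines how much of the attention output reaches the following MLP. Anonymous (2026) separated these two roles by studying the block

$$X_{\ell+1}=X_\ell+a\,\mathcal A_\ell(X_\ell)+a\,\mathcal M_\ell\big(X_\ell+c\,\mathcal A_\ell(X_\ell)\big). \tag{1}$$

The usual *tied* block has $c=a$, and the parallel block has $c=0$.

For $a=L^{-\alpha}$ with $\alpha\ge1/2$, the main theorem of that work (its Theorem 3) bounds the accumulated interaction by

$$O\big(|c|\,[L^{1/2-\alpha}+\eta L^{1-2\alpha}]\big) \tag{2}$$

after one gradient step of size $\eta$. It concerns a single sample and the infinite-width limit of a model with one unmasked head and no normalization. Further updates, normalized multi-head models and the cross-layer cancellation needed for Adam are posed there as open problems. Since no lower bound is given, it also remains open whether $c=\Theta(1)$ preserves the interaction. We ask:

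> *How large can training make the interaction, and when is it guaranteed to survive?*

At initialization the interaction is a martingale in depth. Training destroys this structure, because each updated block depends on all the others. We handle the dependence by proving that the cancellation holds simultaneously throughout a ball of weights. An optimizer then enters only through the distance it moves them.

Our contributions are the following:

- **A uniform finite-width bound.** One event of exponentially high probability controls the interaction for all bounded inputs, all bounded $c$ and all weights in the ball (Theorem 1). The bound is linear in the radius and has no logarithmic loss.
- **Matching lower bounds.** The bound is attained at every radius. At radius $O(L^{-1/2})$, its order is attained by every network in the ball (Theorem 2).
- **Many updates and adaptive optimizers.** Eq. (2) holds at finite width after any fixed number of unclipped minibatch SGD steps (Theorem 3). Its Adam analogue holds with a constant independent of the number of steps (Theorem 4).

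## 2 Related Work

**Sequential and parallel blocks.** The interaction measure and its initialization and one-step upper bounds are due to Anonymous (2026). Han et al. (2026) obtain an $O(L^{-1})$ serial-to-parallel discrepancy when each branch has size $O(L^{-1})$. Chizat (2025) notes that both arrangements have the same limiting ODE at that scale. There the triangle inequality suffices. For tied Depth-μP it gives only $O(1)$, so cancellation between layers is essential.

**Training at large depth.** Quantitative limits under $L^{-1}$ scaling are known for ResNets (Chizat, 2025; Chaintron et al., 2026) and for AdamW-trained Transformers (Gibson & Reisinger, 2026). Under $L^{-1/2}$ scaling, Yao et al. (2025) treat one-layer blocks by taking width first. Zhang & Hayou (2026) prove that the width and depth limits commute during training for linear networks. Our argument does not pass through a limiting model.

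**Stability and pathwise methods.** Zhang et al. (2019) study $L^{-1/2}$-scaled ResNets at and near initialization on finite data sets. Bayer et al. (2022) bound sensitivity through rough-path norms of the weights. Our use of dyadic nets and restarted flows is adapted from the path-by-path uniqueness arguments of Davie (2007) and Shaposhnikov (2014). Separating the large coordinates of a multiplier is standard in empirical process theory (Mendelson, 2016). We also borrow forward-mode differentiation from Marion et al. (2022) and the operator-norm view of updates from Yang et al. (2023).

## 3 Setup and Interaction Measure

**Model.** For arrays with $n$ columns, put $\langle X,Y\rangle=\operatorname{tr}(XY^\top)/n$ and $|X|^2=\langle X,X\rangle$. The operator norm is $\|\cdot\|$. We study Eq. (1) with $X_\ell\in\mathbb R^{T\times n}$, $0<a\le L^{-1/2}$, and

$$\mathcal A(X)=[P^1V^1,\dots,P^hV^h]\,W_O^\top,\qquad P^i=\operatorname{softmax}\big(\tfrac hnQ^iK^{i\top}\big),\qquad \mathcal M(H)=\phi\big(\mathsf N(H)W_1^\top\big)W_2^\top .$$

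Here $Q^i,K^i,V^i$ are the $i$th of $h$ equal column blocks of $\mathsf N(X)W_Q^\top$, $\mathsf N(X)W_K^\top$ and $\mathsf N(X)W_V^\top$. Any fixed attention mask is allowed. As in the one-step theorem, $\phi'$ is bounded and Lipschitz, which includes GELU and SiLU.

The initial matrices $W^0_{\theta,\ell}\in\mathbb R^{n\times n}$ have independent $\mathcal N(0,1/n)$ entries. We also allow $W_V$ to be frozen at the identity. All results apply to both of the following models:

- **Pre-norm:** $\mathsf N(x)=x/\sqrt{|x|^2+\varepsilon_0}$ on each row, with fixed $\varepsilon_0>0$, and $n\ge\log L$.
- **Unnormalized:** $\mathsf N(x)=x$, and $n\ge L\log L$.

The second model with $h=1$, $W_V=I$ and no mask is that of the one-step theorem.

**Accumulated interaction.** Following Anonymous (2026), define

$$\mathcal I_\ell=\mathcal M_\ell\big(X_\ell+c\mathcal A_\ell(X_\ell)\big)-\mathcal M_\ell(X_\ell),\qquad \mathrm{Int}_t=a\sum_{\ell<t}\mathcal I_\ell .$$

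We also use the maximum over depth, $\mathrm{Int}^*=\max_{t\le L}|\mathrm{Int}_t|$.

**Admissible networks.** Fix an arbitrary constant $B\ge1$. For a radius $r\ge0$, write

$$\sigma=a\sqrt L\le1,\qquad R=aLr .$$

The triple $(W,X_0,c)$ is *$r$-admissible* if

$$\max_{\theta,\ell}\|W_{\theta,\ell}-W^0_{\theta,\ell}\|\le r\le B,\qquad |c|\le B,\qquad |X_0|\le B(1+R).$$

In the unnormalized model we also require $R\le B$. The triple may depend on the entire initialization.

Constants may depend on $B$, the architecture constants $T,h,\phi,\varepsilon_0$, and the vocabulary and output sizes. They never depend on $n,L,a,r,c$. A statement holds *with overwhelming probability* if, for every $\kappa\ge1$, it holds with probability at least $1-e^{-\kappa n}$ with constants that also depend on $\kappa$.

## 4 Interaction around Initialization

**Stability.** We first record the stability estimate that will keep SGD inside the ball. Let $\mathcal J_{k,\ell}$ be the Jacobian of the map $(X_k,c)\mapsto(X_\ell,c)$.

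**Proposition 1 (Uniform stability).** *With overwhelming probability, for every $r$ and every $r$-admissible triple,*

$$\max_\ell|X_\ell-X_0|\le C(\sigma+R),\qquad \max_{k\le\ell}\|\mathcal J_{k,\ell}-\mathrm{Id}\|\le e^{C(\sigma+R)}-1 .$$

**Accumulated interaction.** The next two theorems are our main results.

**Theorem 1 (Uniform upper bound).** *With overwhelming probability, for every $r$ and every $r$-admissible triple,*

$$\mathrm{Int}^*\le C|c|\,\big(a\sqrt L+aLr\big). \tag{3}$$

*Proof sketch.* On each dyadic interval of layers, we compare the perturbed trajectory with a trajectory of the initial network, restarted from a point of a deterministic net. These comparison paths are adapted, so martingale estimates apply to them. The errors between successive dyadic levels are summable. To obtain the factor $|c|$, we differentiate the block in $c$. The derivative is not Lipschitz uniformly in width, so we clip its large coordinates and bound the discarded part by the same dyadic argument. Appendices A and B give the full proof. □

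**Theorem 2 (Matching lower bounds).** *Suppose that the mask is causal or $T=1$, that $\phi$ is not constant, and that $c\in[-B,B]$ is deterministic. Call $X_0$ nondegenerate if its first row has norm at least $1/B$. There are constants $\gamma>0$ and $L_0$ such that, for $L\ge L_0$, each of the following holds with probability at least $1-e^{-\gamma n}$.*

*(a) Fix a deterministic nondegenerate input with $|X_0|\le B$. For every allowed radius $r$, some $r$-admissible $(W,X_0,c)$ satisfies*

$$|\mathrm{Int}_L|\ge\gamma|c|\,\big(a\sqrt L+aLr\big).$$

*(b) Every $r$-admissible $(W,X_0,c)$ with $r\le B/\sqrt L$ and nondegenerate $X_0$ satisfies*

$$\mathrm{Int}^*\ge\gamma|c|\,a\sqrt L .$$

The proof is in Appendix C. For a tied pre-norm network under Depth-μP, the largest interaction at radius $r$ is therefore $\Theta(L^{-1/2}+r)$. Restoring an order-one interaction requires an order-one change of the weights, which is $\sqrt L$ times the size of a standard update.

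**Remark 1.** The maximum over depth cannot be dropped from part (b). For $T=1$, a perturbation of radius $O(L^{-1/2})$ can cancel the final sum $\mathrm{Int}_L$ exactly; see Appendix C.2.

The interaction compares two MLP evaluations along one trajectory. We can also compare two separately propagated networks.

**Corollary 1 (Sequential versus parallel networks).** *On the event of Proposition 1, let $X^{\mathrm{par}}$ use the same weights and input as an $r$-admissible triple, but with $c=0$. Then*

$$\max_\ell|X_\ell-X_\ell^{\mathrm{par}}|\le|c|\,\big(e^{C(\sigma+R)}-1\big).$$

*Proof.* The derivative $\partial_cX_\ell$ is the first component of $(\mathcal J_{0,\ell}-\mathrm{Id})(0,1)$. Integrate from $0$ to $c$. □

## 5 Interaction after Many Parameter Updates

The rows of $X_0$ are now rows of a trainable embedding matrix $E$. The output is $f=X_LU^\top/n$, and $E^0,U^0$ have standard Gaussian entries. This is the μP scaling of Yang & Hu (2021), with $U=nW_{\mathrm{out}}$. Throughout, $|c|\le B$. The proofs are in Appendix D.

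**Stochastic gradient descent.** The objective $\mathcal L$ averages a differentiable loss over a minibatch. We assume that the gradient of this loss in $f$ has Frobenius norm at most $B(1+\|f\|_F)$. The hidden matrices have learning rate $\eta$, and $E,U$ have learning rates $n\eta_E,n\eta_U$.

**Theorem 3 (Any fixed number of SGD steps).** *Fix $k_*\ge1$, and suppose that $\eta a$, $\eta La^2$, $\eta_E$ and $\eta_U$ are at most $B$. With overwhelming probability, the following holds for every sequence of minibatches, every step $k\le k_*$ and every input sequence. The hidden weights are within distance $C\eta a$ of initialization, and*

$$\mathrm{Int}^*\le C|c|\,\big(a\sqrt L+\eta La^2\big).$$

*Here $C$ also depends on $k_*$.*

These are the learning-rate conditions of the one-step theorem. That theorem follows by taking $k_*=1$ and $n\to\infty$, since its mean-field quantity is the almost sure limit of $|\mathrm{Int}_L|/\sqrt T$ (Anonymous, 2026, Eq. (336)).

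**Adaptive optimizers.** AdamW (Kingma & Ba, 2015; Loshchilov & Hutter, 2019) updates a hidden matrix by

$$W^k=(1-\lambda_k)W^{k-1}-\frac{\eta_k}{n}\,\frac{\hat m_k}{\sqrt{\hat v_k}+\varepsilon},$$

where $\hat m_k,\hat v_k$ are the bias-corrected moments and $0/0=0$. Assume $\beta_1^2<\beta_2<1$, $\varepsilon\ge0$ and $0\le\lambda_k\le\min(1,B\eta_k)$. The embedding follows the same rule, with a step size at most $BaL\eta_k$ in place of $\eta_k/n$ and any decay coefficient in $[0,1]$. The loss, the data and the readout updates are arbitrary. Put $\bar\eta_k=\sum_{i\le k}\eta_i$.

**Theorem 4 (AdamW over growing horizons).** *With overwhelming probability,*

$$\mathrm{Int}^*\le C|c|\,\big(a\sqrt L+aL\bar\eta_k\big)$$

*for every input sequence and every step $k$ with $\bar\eta_k\le B$. In the unnormalized model we also require $aL\bar\eta_k\le B$. The constant is independent of $k$, and the same bound holds for signSGD.*

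For $k=1$, this proves the rate that Anonymous (2026, Eq. (370)) predicted under an assumed cancellation. For tied pre-norm networks under Depth-μP with $\eta_k=O(L^{-1/2})$, it gives $O((1+k)L^{-1/2})$ up to $k=O(\sqrt L)$. In particular, the interaction vanishes throughout any horizon of $o(\sqrt L)$ steps.

Table 1: Order of $\mathrm{Int}^*$ after any fixed number of steps, with $\eta_c$ independent of depth. The lower bounds use the hypotheses of Theorem 2(b).

| Scaling | SGD rate | AdamW rate | $c=a$ | $c=\Theta(1)$ |
|---|---|---|---|---|
| Depth-μP, $a=L^{-1/2}$ | $\eta_c$ | $\eta_cL^{-1/2}$ | $\Theta(L^{-1/2})$ | $\Theta(1)$ |
| CompleteP, $a=L^{-1}$ | $\eta_cL$ | $\eta_c$ | $O(L^{-1})$ | $O(1)$ |

## 6 Conclusion

The worst-case attention-to-MLP interaction is determined, up to constants, by the distance of the weights from initialization. This carries the one-step rates over to finite width, repeated updates, normalized multi-head models and AdamW. Under Depth-μP it also shows that an order-one coefficient preserves the interaction after any fixed number of these updates.

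**Limitations.** The sequence length and number of heads are fixed, and the constants, including $L_0$, are not optimized. ReLU and learned gates are not covered. The term $aLr$ is attained by constructed weights, and we do not prove that SGD or AdamW attains it under CompleteP. Corollary 1 concerns networks with shared weights.

**Future directions.** Natural next steps are constants independent of sequence length, optimizer-specific lower bounds for $a\ll L^{-1/2}$, and a comparison of separately trained sequential and parallel networks.

## References

Anonymous. Beyond stability: Attention-to-MLP interaction in infinite-depth Transformers. arXiv:2612.26055, 2026.

C. Bayer, P. K. Friz, and N. Tapia. Stability of deep neural networks via discrete rough paths. arXiv:2201.07566, 2022.

L.-P. Chaintron, L. Chizat, and J. Maass. ResNets of all shapes and sizes: Convergence of training dynamics in the large-scale limit. arXiv:2603.18168, 2026.

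L. Chizat. The hidden width of deep ResNets: Tight error bounds and phase diagram. arXiv:2509.10167, 2025.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

A. M. Davie. Uniqueness of solutions of stochastic differential equations. arXiv:0709.4147, 2007.

N. Dey et al. Don't be lazy: CompleteP enables compute-efficient deep Transformers. *NeurIPS*, 2025.

W. Gibson and C. Reisinger. Uniform scaling limits in AdamW-trained Transformers. arXiv:2605.11059, 2026.

T. Han et al. Transformer depth up-scaling: An infinite-depth perspective. arXiv:2612.42705, 2026.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

I. Loshchilov and F. Hutter. Decoupled weight decay regularization. *ICLR*, 2019.

P. Marion, A. Fermanian, G. Biau, and J.-P. Vert. Scaling ResNets in the large-depth regime. arXiv:2206.06929, 2022.

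S. Mendelson. Upper bounds on product and multiplier empirical processes. *Stochastic Processes and their Applications*, 2016.

A. V. Shaposhnikov. Some remarks on Davie's uniqueness theorem. arXiv:1401.5455, 2014. Correction: arXiv:1703.06598.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

G. Yang and E. J. Hu. Tensor programs IV: Feature learning in infinite-width neural networks. *ICML*, 2021.

G. Yang, J. B. Simon, and J. Bernstein. A spectral condition for feature learning. arXiv:2310.17813, 2023.

G. Yang, D. Yu, C. Zhu, and S. Hayou. Tensor programs VI: Feature learning in infinite depth neural networks. *ICLR*, 2024.

Z. Yao, R. Wu, and T. Gao. Feature learning dynamics in infinite-depth neural networks. arXiv:2512.21075, 2025.

H. Zhang, D. Yu, M. Yi, W. Chen, and T.-Y. Liu. Stabilize deep ResNet with a sharp scaling factor τ. arXiv:1903.07120, 2019.

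R. Zhang and S. Hayou. Width and depth limits commute during training in linear residual networks. arXiv:2610.30729, 2026.

## A Cancellation along Arbitrary Paths

This appendix proves a martingale-type estimate for paths that may depend on later layers.

### A.1 Conventions and regular fields

Besides Hoeffding's inequality and elementary Gaussian tail bounds, we use three standard facts.

- An initialized matrix satisfies $\mathbb P(\|W\|>2+t)\le e^{-nt^2/2}$ (Davidson & Szarek, 2001).
- A subset of a $D$-dimensional ball of radius $\rho$ has a $\delta$-net with at most $(3\rho/\delta)^D$ points when $\delta\le\rho$ (Vershynin, 2018).
- A nonnegative supermartingale started at $1$ ever exceeds $e^t$ with probability at most $e^{-t}$ (Ville's inequality).

Since $n\ge\log L$, all initial matrices have bounded operator norm with overwhelming probability. On this event, Proposition 1 and Theorem 1 are immediate for $L$ below any constant $L_0$. Indeed, the block maps and their derivatives are then bounded along the trajectory, and $aL\le\sqrt{L_0}\,\sigma$. We therefore assume that $L$, and hence $n$, is large.

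Put

$$\tau=\log L,\qquad J=\lfloor\tfrac78\log_2L\rfloor,\qquad N_j=2^{-j}L,\qquad \epsilon_j=\sqrt{j2^{-j}}.$$

For $j\le J$, let $\mathcal D_j$ be the partition of $[0,L)$ into the integer intervals $[\lfloor iN_j\rfloor,\lfloor(i+1)N_j\rfloor)$. These partitions are nested, and each $I\in\mathcal D_j$ has length $\#I\in[N_j/2,2N_j]$. We call the intervals of $\mathcal D_J$ *cells*. Note that $L^{1/8}\le N_J<2L^{1/8}$.

For a sequence $z$ and an interval $I=[s,t)$, set

$$\|z\|_I=\max_{s\le k\le t}\Big|\sum_{s\le\ell<k}z_\ell\Big| .$$

This seminorm is subadditive when adjacent intervals are joined.

**Definition.** Let $\mathcal H,\mathcal H'$ be Euclidean spaces of dimension at most $\Lambda n$, where $\Lambda$ is a constant. A sequence of random maps $G_\ell:\mathcal H\to\mathcal H'$ is a *regular field* if $G_\ell$ depends only on the initialization of block $\ell$ and satisfies two conditions.

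- **(R1)** $G_\ell$ is $\Lambda\tau$-Lipschitz.
- **(R2)** For deterministic $x\ne x'$, both $\xi=G_\ell(x)$ and $\xi=(G_\ell(x)-G_\ell(x'))/|x-x'|$ satisfy

$$\mathbb E\,e^{n\theta\langle w,\xi\rangle}\le e^{\Lambda n\theta^2}\qquad\text{for all } |w|\le1 \text{ and } L^{-1/2}\le\theta\le\tau^{-2}.$$

Precomposition with a deterministic 1-Lipschitz map preserves regularity. A field given on a closed convex set is extended to $\mathcal H$ by nearest-point projection.

A *path on $I=[s,t)$* is any sequence $S_s,\dots,S_{t'}$ in $\mathcal H$ with $s<t'\le t$. Sums along the path run over $\ell<t'$, and $G(S)$ denotes the sequence $G_\ell(S_\ell)$. Given a field $F$ from $\mathcal H$ to itself, the *defect* of $S$ is

$$\omega_S(I)=\sum_{\text{cells }K\subset I}\big\|\big(S_{\ell+1}-S_\ell-aF_\ell(S_\ell)\big)_\ell\big\|_K .$$

### A.2 The cancellation lemma

**Lemma 1 (Uniform cancellation).** *Let $F$ and $G$ be regular fields. There are constants $j_0$ and $C$, depending only on $\Lambda$ and $\kappa$, such that the following holds with probability at least $1-e^{-\kappa n}$.*

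*Let $j\ge j_0$ satisfy $2^j\le L^{2/3}$, and let $I=[s,t)\in\mathcal D_j$. Let $S,S'$ be any paths on $I$ of equal length whose norms are at most $2^j$. Put $D=|S_s-S'_s|+\omega_S(I)+\omega_{S'}(I)+4^{-j}$. Then*

$$\|G(S)\|_I\le C\sqrt L\,\epsilon_j\,\big(1+\omega_S(I)\big), \tag{4}$$

$$\max_\ell|S_\ell-S'_\ell|\le CD,\qquad \|G(S)-G(S')\|_I\le C\sqrt L\,\epsilon_jD. \tag{5}$$

*Proof.* **Maximal inequality.** Let $1\le i\le J$ and $K\in\mathcal D_i$. Suppose that an adapted sequence $\xi_\ell$ satisfies the bound in (R2) conditionally on the earlier blocks. The value $\theta=\sqrt{i/N_i}$ lies in the allowed range. Apply Ville's inequality to $\exp\sum_\ell(n\theta\langle w,\xi_\ell\rangle-\Lambda n\theta^2)$, and take a union over a $1/2$-net of unit vectors $w$. For any $A>0$, this gives

$$\mathbb P\big(\|\xi\|_K>2A\sqrt L\,\epsilon_i\big)\le6^{\Lambda n}e^{-(A-2\Lambda)ni}. \tag{6}$$

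**Reference paths.** Let $\mathcal N_i$ be a deterministic $4^{-i}$-net of the ball of radius $2^i$. Let $\mathcal Y_i$ consist of the solutions of $Y_{\ell+1}=Y_\ell+aF_\ell(Y_\ell)$ started at a left endpoint of $\mathcal D_i$ from a point of $\mathcal N_{i-1}\cup\mathcal N_i$. There are at most $e^{Cni}$ of them, and each $Y_\ell$ depends only on the blocks before $\ell$.

Take $K\in\mathcal D_i$ with left endpoint $k$, and take $Y,Y'\in\mathcal Y_i$ started no later than $k$. Apply (6) to $G_\ell(Y_\ell)$. For $H\in\{F,G\}$, apply it also to

$$\xi_\ell=\frac{H_\ell(Y_\ell)-H_\ell(Y'_\ell)}{2|Y_k-Y'_k|}\,\mathbf 1\{|Y_\ell-Y'_\ell|\le2|Y_k-Y'_k|\},$$

with $\xi=0$ if $Y_k=Y'_k$. For a large constant $A$, all these estimates hold together with probability at least $1-e^{-\kappa n}$.

Put $\delta_i=4A\epsilon_i$, and choose $j_0$ so that $\delta_i\le1$ for $i\ge j_0$. For such $i$, the estimate for $H=F$ and the inequality $a\sqrt L\le1$ show, by induction on $\ell$, that every indicator equals one. Hence on $K$, including its right endpoint,

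$$|Y_\ell-Y'_\ell|\le(1+\delta_i)|Y_k-Y'_k|, \tag{7}$$

$$\|G(Y)-G(Y')\|_K\le\sqrt L\,\delta_i|Y_k-Y'_k|,\qquad\|G(Y)\|_K\le\sqrt L\,\delta_i. \tag{8}$$

The rest of the proof is deterministic.

**Approximating an arbitrary path.** Restrict every dyadic $K\subset I$ to the lifetime of $S$, and discard it if it contains no step of $S$. For $K\in\mathcal D_i$, let $Y^K$ start at the left endpoint of $K$ from a point of $\mathcal N_i$ within $4^{-i}$ of $S$. Let $e_K$ be the maximum of $|S_\ell-Y^K_\ell|$ on $K$, including its right endpoint. Set $e_K=0$ for discarded intervals.

For a cell, (R1) gives $e_K\le4^{-J}+\omega_S(K)+2N_Ja\Lambda\tau\,e_K$. The last coefficient is at most $1/2$, so $e_K\le2(4^{-J}+\omega_S(K))$.

Now let $K$ have left and right children $K',K''\in\mathcal D_i$. The paths $Y^K$ and $Y^{K'}$ start within $5\cdot4^{-i}$ of each other. By (7), they stay within $10\cdot4^{-i}$ on $K'$. At the start of $K''$ we thus have $|Y^K-Y^{K''}|\le e_{K'}+11\cdot4^{-i}$. A second use of (7) yields

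$$e_K\le(1+\delta_i)(e_{K'}+e_{K''})+22\cdot4^{-i}.$$

The product $\prod_i(1+\delta_i)$ converges, $\omega_S$ is additive, and $\sum_{i'\ge i}2^{i'-i}4^{-i'}\le2\cdot4^{-i}$. Iteration therefore gives

$$e_K\le C\big(\omega_S(K)+4^{-i}\big)\qquad\text{for }K\in\mathcal D_i,\ K\subset I. \tag{9}$$

**Summing over levels.** Write $\hat K$ for the parent of $K$. Telescoping gives

$$\|G(S)-G(Y^I)\|_I\le\sum_{i=j+1}^J\ \sum_{K\in\mathcal D_i,\,K\subset I}\|G(Y^K)-G(Y^{\hat K})\|_K+\sum_{\text{cells }K\subset I}\|G(S)-G(Y^K)\|_K .$$

By (8), each summand at level $i$ is at most $\sqrt L\,\delta_i(e_K+e_{\hat K})$. By (9), that level contributes at most $C\sqrt L\,\epsilon_i(\omega_S(I)+4^{-j})$. Moreover, $\sum_{i>j}\epsilon_i\le C\epsilon_j$.

By (R1) and (9), the last sum is at most $CN_J\tau(\omega_S(I)+4^{-j})$. Since $N_J\tau\le L^{1/6}\le\sqrt L\,\epsilon_j$, we obtain

$$\|G(S)-G(Y^I)\|_I\le C\sqrt L\,\epsilon_j\big(\omega_S(I)+4^{-j}\big). \tag{10}$$

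Together with (8), this proves (4). For (5), apply (9) and (10) to both paths, and compare their two reference paths using (7) and (8). □

## B Stability and Interaction Upper Bounds

In Sections B.1–B.4 we assume that $\mathsf N$ and its first two derivatives are bounded in the norm $|\cdot|$, uniformly in $n$. This holds for the pre-norm model. Section B.5 reduces the unnormalized model to this case.

### B.1 Regularity of the Transformer block

Replace each initial matrix $W$ by $W\mathbf 1\{\|W\|\le C\}$. With overwhelming probability, this changes nothing. The truncated matrices are independent and symmetric in law. Comparing hyperbolic cosines with the Gaussian case shows that, for deterministic $w,g$ and real $\theta$,

$$\mathbb E\,e^{n\theta\langle w,gW^\top\rangle}\le e^{n\theta^2|w|^2|g|^2/2}. \tag{11}$$

Let $Z=(X,c)$, with $|Z|^2=|X|^2+c^2$. Put $\psi=[P^1V^1,\dots,P^hV^h]$ and $p=\mathsf N(X+c\,\psi W_O^\top)$. A dot denotes the derivative in $Z$ along a direction $v$. With $u=pW_1^\top$ and $z=\dot pW_1^\top$, the block map and its derivative are

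$$F(Z;W)=\psi W_O^\top+\phi(u)W_2^\top,\qquad G(Z,v;W)=\dot\psi W_O^\top+\big(\phi'(u)\odot z\big)W_2^\top .$$

Restrict $\zeta=(Z,v)$ to $|c|\le B$ and $|v|\le1$, and restrict the weights to bounded operator norm. Then $\psi,p,\dot\psi,\dot p$ are bounded and Lipschitz jointly in $(\zeta,W)$, uniformly in $n$. This is because $\psi$ and $p$ are compositions of $\mathsf N$, bounded multilinear maps and a softmax in fixed dimension. It follows that $F$ is bounded and Lipschitz in $(Z,W)$, and that $G$ is bounded.

Let $[z]$ denote entrywise clipping to $[-\tau,\tau]$. At the initial weights of block $\ell$, define

$$F^0_\ell(Z)=F(Z;W^0_\ell),\qquad \hat G_\ell(\zeta)=\dot\psi W_O^\top+\big(\phi'(u)\odot[z]\big)W_2^\top,\qquad \mathcal E_\ell(\zeta)=|z-[z]| .$$

We will use one scalar estimate twice. Let $\Gamma$ be one plus the largest absolute value among a bounded number of centered Gaussians with bounded variances. Then $\mathbb Ee^{\Gamma^2/C_0}\le C_0$ for some constant $C_0$. Put $\Xi=\Gamma^2\min(\Gamma,\tau)^2$. The inequality $e^x\le1+xe^x$ gives

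$$\mathbb Ee^{\lambda\Xi}\le1+\lambda\,\mathbb E\big[\Gamma^4e^{\lambda\tau^2\Gamma^2}\big]\le e^{C\lambda}\qquad\text{for }0\le\lambda\le\frac1{2C_0\tau^2}. \tag{12}$$

**Lemma 2 (Regularity).** *The fields $F^0$, $\hat G$, $(F^0,\hat G)$ and $\mathcal E$ are regular.*

*Proof.* Condition (R1) follows from the Lipschitz bounds above, since $[z]$ has entries bounded by $\tau$.

For (R2), fix $\zeta\ne\zeta'$. Let $\Gamma_i$ be one plus the largest absolute entry in column $i$ of the arrays

$$u,\quad u',\quad z,\quad z',\quad \frac{u-u'}{|\zeta-\zeta'|},\quad \frac{z-z'}{|\zeta-\zeta'|},$$

computed with the untruncated $W_1$. Given the attention weights, $\Gamma_i$ depends only on row $i$ of $W_1$. The $\Gamma_i$ are therefore conditionally independent and of the form considered in (12).

For the first three fields, both choices of $\xi$ can be written as $g_OW_O^\top+g_2W_2^\top$. The array $g_O$ is bounded and depends only on $W_Q,W_K,W_V$. The array $g_2$ is independent of $W_2$. Its entries in column $i$ are at most $C\Gamma_i\min(\Gamma_i,\tau)$ in absolute value, also when $W_1$ is truncated to zero. For the increment of $\hat G$, this follows from the entrywise inequality

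$$\big|\phi'(u)[z]-\phi'(u')[z']\big|\le C|u-u'|\,|[z]|+C|z-z'| .$$

Integrating over $W_2$ by (11) produces a factor of at most $\exp(C\theta^2\sum_i\Xi_i)$. Since $\theta^2\le\tau^{-4}$, Eq. (12) bounds its expectation over $W_1$ by $e^{Cn\theta^2}$. Integrating finally over $W_O$ by (11) proves (R2).

For $\mathcal E$, put $\Sigma=\sum_i\Gamma_i^2\mathbf 1\{\Gamma_i>\tau\}$. The scalar map $z\mapsto z-[z]$ is 1-Lipschitz and vanishes on $[-\tau,\tau]$. Hence both choices of $\xi$ satisfy $n\xi^2\le C\Sigma$, and so $n\theta|\xi|\le Cn\theta^2+\Sigma/(2C_0)$. Finally,

$$\mathbb Ee^{\Sigma/(2C_0)}\le\big(1+C_0e^{-\tau^2/(2C_0)}\big)^n\le e^{n/L}\le e^{n\theta^2}. \qquad\square$$

### B.2 Perturbing the weights

**Lemma 3 (Perturbation of the derivative).** *With overwhelming probability, the following holds for every cell $K$ and all weights within distance $r\le B$ of initialization. Let $\zeta$ be a path on $K$ in the domain above, with $|\zeta_\ell|\le L$ and steps of norm at most $L^{-1/3}$. Then*

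$$\|G(\zeta;W)-\hat G(\zeta)\|_K\le C\big(r\,\#K+\|\mathcal E(\zeta)\|_K\big). \tag{13}$$

*Proof.* A superscript $0$ denotes evaluation at the initial weights. Replace $\dot\psi W_O^\top$, $W_2$ and $z$ by their initial values, and then clip $z^0$. This gives

$$G(\zeta_\ell;W_\ell)-\hat G_\ell(\zeta_\ell)=\Big(\big(\phi'(u)-\phi'(u^0)\big)\odot[z^0]\Big)W_2^{0\top}+O\big(r+\mathcal E_\ell(\zeta_\ell)\big).$$

Pair the first term with a unit array $w$, and put $y=wW_2^0$. We have $|\phi'(u)-\phi'(u^0)|\le Cr$. By Cauchy–Schwarz, the pairing is at most $Cr\,|y\odot[z^0]|\le Cr\,q_\ell(\zeta_\ell,w)$, where

$$q_\ell(\zeta,w)=\big|[y]\odot[z^0]\big|+\tau\,|y-[y]| .$$

It remains to prove that $\sum_{\ell\in K}q_\ell(\zeta_\ell,w)\le C\,\#K$ uniformly.

Fix a deterministic pair $(\zeta,w)$. Define $\Gamma_i$ from column $i$ of $y$ and $z^0$, computed with the untruncated $W_1,W_2$. These variables are independent given the attention weights, and $nq_\ell^2\le C\sum_i\Xi_i$. Eq. (12) gives $\mathbb E\exp(n\tau^{-4}q_\ell^2)\le\exp(Cn\tau^{-4})$. By independence across layers,

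$$\mathbb P\Big(\sum_{\ell\in K}q_\ell(\zeta,w)^2>(C+1)\,\#K\Big)\le\exp\big(-n\tau^{-4}\,\#K\big).$$

Take a union over all cells and over a $1/L$-net of the pairs with $|\zeta|\le L$ and $|w|\le1$. There are $e^{Cn\tau}$ choices. Since $\#K\ge L^{1/8}/2$, all the estimates hold together with overwhelming probability.

Within a cell, $(\zeta_\ell,w)$ stays within $5L^{-5/24}$ of a single net point. Since $q_\ell$ is $C\tau$-Lipschitz, passing to that point changes it by at most one. Cauchy–Schwarz completes the proof. □

### B.3 Forward stability and proof of Theorem 1

Fix an $r$-admissible triple and a number $c'$ between $0$ and $c$. Apply Lemma 1 to $S_\ell=(X_\ell,c,c')$, with driving field $(F^0_\ell(X,c),0,0)$. Since $F$ is Lipschitz in the weights,

$$\omega_S(I)\le Car\,\#I. \tag{14}$$

Put $\zeta_\ell=((X_\ell,c'),(0,1))$. Let $H(S)$ be any of the sequences $F^0_\ell(X_\ell,c)$, $\hat G_\ell(\zeta_\ell)$ and $\mathcal E_\ell(\zeta_\ell)$. Each is a regular field evaluated along $S$.

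Since $F$ is bounded, $M=\max_\ell|S_\ell|$ is at most $C\sqrt L$. Let $j\ge j_0$ be minimal with $2^j\ge M$, so that $2^j\le L^{2/3}$. Summing (4) over $\mathcal D_j$ gives

$$\|H(S)\|_{[0,L)}\le C\sqrt L\,\big(\sqrt{j2^j}+R\big).$$

We have $X_t-X_0=a\sum_{\ell<t}F^0_\ell(X_\ell,c)+O(R)$. Hence $M\le C(1+R+\sqrt{j2^j})$. Because $2^j\le\max(2^{j_0},2M)$, this forces $2^j\le C(1+R)$. Consequently,

$$a\,\|H(S)\|_{[0,L)}\le C\sigma(1+R)\le C(\sigma+R). \tag{15}$$

The case $H=F^0$ proves the first bound of Proposition 1.

The steps of $\zeta$ have norm $O(a)$, so Lemma 3 applies. Summing (13) over the cells and using (15) gives $a\|G(\zeta;W)\|_{[0,L)}\le C(\sigma+R)$, uniformly in $c'$. Theorem 1 now follows from the identity

$$\mathcal I_\ell=\int_0^cG\big((X_\ell,c'),(0,1);W_\ell\big)\,dc'. \qquad\square \tag{16}$$

### B.4 The Jacobian bound

Let $Z_\ell=(X_\ell,c)$. Let $j$ be minimal with $2^j\ge C_1(1+R)$, where $C_1$ is a large constant. Then $j\ge j_0$ and $|Z_\ell|+2\le2^j\le L^{2/3}$.

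On $I=[s,t)\in\mathcal D_j$, solve

$$v_{\ell+1}=v_\ell+a\,\big(G(Z_\ell,v_\ell;W_\ell),0\big),\qquad|v_s|=\tfrac12,$$

and stop if $|v_\ell|$ exceeds one. Apply Lemma 1 to the stopped path $S=(Z,v)$, with driving field $((F^0,0),(\hat G,0))$. By Lemma 3 and (4),

$$\omega_S(I)\le CR2^{-j}+Ca\|\mathcal E(S)\|_I\le CR2^{-j}+C\sigma\epsilon_j\big(1+\omega_S(I)\big).$$

For large $C_1$ this implies $\omega_S(I)\le1$. The same two estimates then give

$$|v_\ell-v_s|\le a\|\hat G(S)\|_I+CR2^{-j}+Ca\|\mathcal E(S)\|_I\le\delta/2,\qquad \delta:=C(\sigma\epsilon_j+R2^{-j})\le\tfrac12 .$$

The path therefore never stops, and $\|\mathcal J_{s,\ell}-\mathrm{Id}\|\le\delta$. For $s\le k\le\ell\le t$, it follows that $\mathcal J_{k,\ell}=\mathcal J_{s,\ell}\mathcal J_{s,k}^{-1}$ is within $4\delta$ of the identity.

A general $\mathcal J_{k,\ell}$ is a product of at most $2^j$ such factors, so it is within $e^{4\delta2^j}-1$ of the identity. Since $\delta2^j\le C(\sigma+R)$, Proposition 1 follows. □

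### B.5 The unnormalized model

Here $R\le B$ and $|X_0|\le B_0:=B(1+B)$. We first show that all admissible trajectories are bounded.

Let $\mathbf P=(P^i_\ell)$ be a deterministic array of $T\times T$ matrices with entries in $[0,1]$. Let $F^{\mathbf P}_\ell$ be the block map with its attention matrices replaced by the $P_\ell^i$. For $b\ge1$, consider

$$b^{-1}F^{\mathbf P}_\ell(bX,c;W)\qquad\text{on } |X|\le1,\ |c|\le B .$$

This is the same frozen block with activation $\phi(b\,\cdot)/b$. It is bounded and Lipschitz in $(X,c,W,\mathbf P)$, uniformly in $b$. The proof of Lemma 2 for $F^0$ uses only $|\phi(0)|$ and the Lipschitz constant of $\phi$. It therefore shows that this field is regular at $W^0$, uniformly in $b$ and $\mathbf P$.

Apply Lemma 1, with $G=F$, to every $b=2^iB_0$ with $1\le i\le L$ and every $\mathbf P$ with entries in $L^{-1}\mathbb Z$. Since $n\ge L\log L$, there are at most $L(L+1)^{hT^2L}\le e^{Cn}$ choices. All the conclusions thus hold together with overwhelming probability.

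Fix a large constant $j$ and $I=[s,t)\in\mathcal D_j$, and suppose that $|X_s|\le b/2$. Let $\mathbf P$ be the rounding of the actual attention matrices. The path $(X_\ell/b,c)$, stopped if $|X_\ell|>b$, has defect at most $Ca(r+L^{-1})\#I\le C2^{-j}$. By (4), it moves by at most $C\epsilon_j\le1/2$, so it never stops. Induction over the intervals gives $\max_\ell|X_\ell|\le2^{2^j}B_0$.

All MLP inputs $X_\ell+c'\mathcal A_\ell(X_\ell)$ with $|c'|\le B$ are then bounded as well. Take $\mathsf N(x)=\chi(|x|^2)x$, where $\chi$ is smooth, compactly supported and equal to one on a sufficiently large interval. This leaves the admissible trajectories, interactions and Jacobians unchanged, and Sections B.1–B.4 apply to it. □

## C Lower Bounds

Under a causal mask, the first row evolves as a network with $T=1$. It therefore suffices to treat $T=1$, where $\mathcal A(x)=\mathsf N(x)W_V^\top W_O^\top$. We assume $c\ne0$ and keep the truncation of Section B.1.

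### C.1 Nondegeneracy of the initial network

Let $Y_\ell$ be the trajectory of the initial network from a deterministic input. Let $\Phi_\ell$ and $\Phi^-_\ell$ be its MLP activations with and without the attention contribution. Put

$$\mathcal I^0_\ell=(\Phi_\ell-\Phi^-_\ell)W_{2,\ell}^{0\top},\qquad d_\ell=\min_{\lambda\in\mathbb R}|\Phi^-_\ell-\lambda\Phi_\ell| .$$

**Lemma 4 (Nondegenerate accumulation).** *For each $B'\ge1$ there is $\gamma\in(0,1)$ with the following property. For every interval $K$, conditionally on the blocks before $K$, the following implication holds with probability at least $1-e^{-\gamma n}$. If $1/B'\le|Y_\ell|\le B'$ on $K$ and $\|\mathcal I^0\|_K\le B'|c|\sqrt{\#K}$, then*

$$\sum_{\ell\in K}d_\ell\ge\gamma|c|\,\#K,\qquad\Big|\sum_{\ell\in K}\mathcal I^0_\ell\Big|\ge\gamma|c|\sqrt{\#K}.$$

*Proof.* **One block.** Fix $x$ with $1/B'\le|x|\le B'$. Truncation affects this block with probability at most $Ce^{-n}$, so we may compute with Gaussian matrices.

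Given $W_V$, the vector $A=\mathcal A(x)$ is an isotropic Gaussian. Outside an event of probability $Ce^{-n/C}$, we have $|\langle x,A\rangle|\le|x|^2/(2B)$, and the component of $A$ orthogonal to $x$ has norm of order one. The angle between $x$ and $x+cA$ then has tangent of order $|c|$.

The map $\mathsf N$ rescales these vectors by positive factors of order one. Hence the components of $\mathsf N(x)$ parallel and orthogonal to $\mathsf N(x+cA)$ have norms of order $1$ and $\varrho\asymp|c|$. Given the attention weights, we can therefore write

$$\Phi_i=\phi(\lambda y_i),\qquad\Phi^-_i=\phi(y_i+\varrho g_i).$$

Here $\lambda$ is fixed and the variables $y_i,g_i$ are independent centered Gaussians. The $g_i$ have variance one, and the $y_i$ have variance of order one.

Group the coordinates into $\lfloor n/2\rfloor$ disjoint pairs $(i,i')$. For each pair, choose a unit vector $\nu\in\mathbb R^2$ orthogonal to $(\Phi_i,\Phi_{i'})$, and set $\Delta=\nu_1\Phi^-_i+\nu_2\Phi^-_{i'}$. These variables are independent, and $nd_\ell^2\ge\sum_{\text{pairs}}\Delta^2$.

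Since $\phi$ is not constant, there are $u_0$ and $\delta>0$ with $|\phi'|\ge\delta$ on $[u_0-2\delta,u_0+2\delta]$. With probability at least $1/C$, both $y_i$ and $y_{i'}$ are within $\delta$ of $u_0$. Condition on them. By symmetry assume $|\nu_1|\ge1/2$, and condition also on $g_{i'}$.

Choose a constant $\delta'>0$ with $2\delta'\varrho\le\delta$. Values of $\Delta$ for $g_i\in[\delta',2\delta']$ and for $g_i\in[-2\delta',-\delta']$ differ by at least $\delta\delta'\varrho$. Thus $|\Delta|\ge\delta\delta'\varrho/2$ throughout one of these two ranges, and $\mathbb P(|\Delta|\ge|c|/C)\ge1/C$.

Hoeffding's inequality now gives $d_\ell\ge|c|/C$ with exponentially high probability. A Gaussian norm bound for $W_2$ likewise gives $|\mathcal I^0_\ell|\ge|\Phi_\ell-\Phi_\ell^-|/2\ge d_\ell/2$. For some $\gamma_1>0$, we conclude that

$$\mathbb P\big(\min(d_\ell,|\mathcal I^0_\ell|)<\gamma_1|c|\ \big|\ Y_\ell=x\big)\le e^{-\gamma_1n}. \tag{17}$$

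**Many blocks.** Call a layer *bad* if $1/B'\le|Y_\ell|\le B'$ and the event in (17) occurs. By successive conditioning, at least half of the layers in $K$ are bad with probability at most $2^{\#K}e^{-\gamma_1n\#K/2}\le e^{-\gamma_1n/4}$. Outside this event, the hypotheses imply the first conclusion, as well as $\sum_K|\mathcal I^0_\ell|^2\ge\gamma_1^2c^2\,\#K/2$.

Let $M_\ell=\sum_{k\in K,\,k<\ell}\mathcal I^0_k$. Then

$$\Big|\sum_K\mathcal I^0_\ell\Big|^2=\sum_K|\mathcal I^0_\ell|^2+2\sum_K\langle M_\ell,\mathcal I^0_\ell\rangle .$$

Insert into each cross term the predictable indicator that $|Y_\ell|\le B'$ and $|M_\ell|\le B'|c|\sqrt{\#K}$. Under the hypotheses, this changes nothing. When the indicator equals one, $|\Phi_\ell-\Phi^-_\ell|\le C|c|$. By (11), the modified sum is sub-Gaussian with variance proxy $Cc^4(\#K)^2/n$. It falls below $-\gamma_1^2c^2\,\#K/8$ with probability at most $e^{-n/C}$. This proves the second conclusion. □

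### C.2 Proof of Theorem 2(a)

We verify the hypotheses of Lemma 4 on $K=[0,L)$. Proposition 1 and Theorem 1 with $r=0$ give the two upper bounds. For the lower bound on $|Y_t|$, use

$$|Y_t|^2\ge|Y_0|^2+2a\sum_{\ell<t}\langle Y_\ell,F^0_\ell(Y_\ell,c)\rangle .$$

While $|Y_\ell|\le C$, Eq. (11), applied to $W_2$ and then to $W_O$, shows that each summand is conditionally sub-Gaussian with variance proxy $C/n$. Since $La^2\le1$, Ville's inequality gives $\min_t|Y_t|\ge1/(2B)$ outside an event of probability $Ce^{-n/C}$. Thus Lemma 4 applies.

Let $w$ be the unit vector along $\sum_\ell\mathcal I^0_\ell$. Let $\nu_\ell$ be the unit vector along the component of $\Phi^-_\ell$ orthogonal to $\Phi_\ell$, or zero if $d_\ell=0$. Change only the MLP output matrices, setting

$$W_{2,\ell}=W^0_{2,\ell}-\frac rn\,w^\top\nu_\ell .$$

Each change has operator norm at most $r$. Since $\langle\Phi_\ell,\nu_\ell\rangle=0$, the trajectory is still $Y$. Since $\langle\Phi^-_\ell,\nu_\ell\rangle=d_\ell$, the interaction becomes $\mathcal I^0_\ell+rd_\ell w$. Hence

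$$|\mathrm{Int}_L|=a\Big|\sum_\ell\mathcal I^0_\ell\Big|+ar\sum_\ell d_\ell\ge\gamma|c|\,(a\sqrt L+aLr). \qquad\square$$

Replacing $r$ by $-|\sum_\ell\mathcal I^0_\ell|/\sum_\ell d_\ell$, which is $O(L^{-1/2})$, makes $\mathrm{Int}_L=0$. This proves Remark 1.

### C.3 Proof of Theorem 2(b)

Let $j$ be a large constant, chosen at the end. The constants $C$ and $\gamma$ below do not depend on $j$. Let $I$ be the first interval of $\mathcal D_j$, and let $K$ range over the $2^j$ intervals of $\mathcal D_{2j}$ inside $I$. Take a $2^{-j}$-net of the set $\{1/B\le|x|\le B_0\}$, where $B_0=B(1+B)$. It has at most $e^{Cnj}$ points.

**The initial network.** Apply Lemma 4 with $B'=2B_0$. For one net input, its implication fails on at least half of the intervals $K$ with probability at most $2^{2^j}e^{-\gamma n2^{j-1}}$. For large $j$, the union over the net has probability at most $e^{-n}$.

By (4), every such trajectory satisfies $|Y_\ell-Y_0|\le C\epsilon_j\le1/(2B)$ on $I$. The first hypothesis of Lemma 4 therefore holds. Wherever the implication is valid, we get $\|\mathcal I^0\|_K\ge\gamma|c|\sqrt{\#K}$, whether or not the second hypothesis holds. Since $\#K\ge4^{-j}L/2$,

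$$\sum_K\|\mathcal I^0\|_K\ge\gamma|c|\sqrt L/4. \tag{18}$$

**Comparison with an admissible network.** Given $(W,X_0,c)$, start $Y$ from a net point within $2^{-j}$ of $X_0$. Consider $S_\ell=(X_\ell,c,c')$ and $S'_\ell=(Y_\ell,c,c')$, with the fields of Section B.3. Both paths are bounded by Proposition 1. Moreover, $\omega_{S'}(I)=0$, and (14) gives $\omega_S(I)\le C2^{-j}$.

Eq. (5) at level $j$ gives $|S_\ell-S'_\ell|\le C2^{-j}$ on $I$. Applying it again at level $2j$ yields

$$\sum_K\|\hat G(S)-\hat G(S')\|_K\le2^j\cdot C\sqrt L\,\epsilon_{2j}\,2^{-j}\le C\sqrt L\,\epsilon_j .$$

By Lemma 3 and (4), replacing $\hat G$ by the true derivative of each network costs at most

$$C\big(r\,\#I+\|\mathcal E(S)\|_I+\|\mathcal E(S')\|_I\big)\le C\sqrt L\,\epsilon_j ,$$

where we used $r\le B/\sqrt L$. Integrating over $c'$ as in (16) gives

$$\sum_K\|\mathcal I-\mathcal I^0\|_K\le C|c|\sqrt L\,\epsilon_j .$$

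Choose $j$ so that $C\epsilon_j\le\gamma/8$. Then (18) implies $\sum_K\|\mathcal I\|_K\ge\gamma|c|\sqrt L/8$. Each term satisfies $a\|\mathcal I\|_K\le2\,\mathrm{Int}^*$. Hence $\mathrm{Int}^*\ge2^{-j-4}\gamma|c|\,a\sqrt L$. □

## D Training-Time Analysis

With overwhelming probability, $|E^0|$ and $|U^0|$ are bounded. Let $r_k$ be the largest operator-norm displacement of a hidden matrix after $k$ steps.

### D.1 Proof of Theorem 3

We show by induction that there are deterministic constants $C_k$ with

$$|E^k|+|U^k|\le C_k,\qquad r_k\le C_k\,\eta a .$$

This holds for $k=0$. Assume it at step $k$, and put $r=C_k\eta a$. The learning-rate conditions give $r\le C_kB$ and $R\le C_kB$. The network is therefore $r$-admissible on every input sequence, once $B$ is replaced by a larger deterministic constant.

Proposition 1 bounds all $X_\ell$ and all Jacobians $\mathcal J_{\ell,L}$. Since $\|f\|_F\le|X_L||U^k|$, the loss gradient in $f$ is bounded too.

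Perturbing a hidden matrix of block $\ell$ in a direction $\Delta$ changes $X_{\ell+1}$ to first order by at most $Ca\|\Delta\|$. Thus $|D\mathcal L[\Delta]|\le Ca\|\Delta\|$. Taking $\Delta$ of rank one shows that $\|\nabla_W\mathcal L\|\le Ca$.

The gradients in $E$ and $U$ for the inner product $\langle\cdot,\cdot\rangle$ are $n\nabla_E\mathcal L$ and $n\nabla_U\mathcal L$. The same chain rule bounds both in $|\cdot|$. All these bounds survive averaging over a minibatch, which closes the induction.

Only $k_*+1$ events have been used, and none depends on the data. Theorem 1 with $r=C_k\eta a$ completes the proof. □

### D.2 Proof of Theorem 4

We use the standard entrywise bound on an Adam step. For a coordinate with gradients $g_i$ and uncorrected moments $m_k,v_k$, Cauchy–Schwarz gives

$$|m_k|\le(1-\beta_1)\sum_{i<k}\beta_1^i|g_{k-i}|\le(1-\beta_1)\,C_\beta\sqrt{v_k},\qquad C_\beta=\big[(1-\beta_2)(1-\beta_1^2/\beta_2)\big]^{-1/2}.$$

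We have $|\hat m_k|\le|m_k|/(1-\beta_1)$ and $\hat v_k\ge v_k$. Every entry of the normalized update is therefore at most $C_\beta$ in absolute value. For signSGD the corresponding bound is one. Constants in this proof may depend on $C_\beta$.

An $n\times n$ matrix with such entries has operator norm at most $C_\beta n$. Hence

$$\|W^k-W^0\|\le(1-\lambda_k)\|W^{k-1}-W^0\|+\lambda_k\|W^0\|+C_\beta\eta_k ,$$

and so $r_k\le C\bar\eta_k$. The same entrywise bound gives $|E^k|\le|E^0|+CaL\bar\eta_k$.

With $r=C\bar\eta_k$, every input thus satisfies $|X_0|\le C(1+R)$. The network is $r$-admissible with a constant independent of $k$. Theorem 1 holds for all radii on a single event, so it applies to all the steps at once. □
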